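# Online quantization in nonlinear filtering with error bounds logarithmic in the likelihood

Claude

*Autonomous unpublished manuscript*

The error bound of Feuer and Goodwin for on-line quantization is inversely proportional to the likelihood of the data. For Lipschitz systems with nondegenerate additive Gaussian noise, we give a modified scheme whose bound, for every data sequence, involves the logarithm of the likelihood instead. The other factors are a power of time and a gain of the system, which is bounded for contractive or detectable systems. For time-varying models, over a stated range of parameters, worst case examples show that the grid sizes are of optimal order.

## 1. Introduction

A numerical filter has to work on the data it actually receives, so one would like to bound its error for each individual data sequence. We study this question for the model

$$
X_0=W_0,\qquad X_k=F_k(X_{k-1})+W_k,\qquad Y_k=G_k(X_k)+V_k, \tag{1}
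$$

where $X_k\in\mathbb R^d$, $Y_k\in\mathbb R^m$, the functions $F_k,G_k$ are Lipschitz, and $W_k,V_k$ are independent standard Gaussian vectors. Other nondegenerate covariances reduce to this case by linear changes of variables.

Given the data $\mathcal Y_t=\{y_1,\dots,y_t\}$, the task is to approximate

$$
\Pi_{y,t}f=\mathbb E\{f(X_t)\mid\mathcal Y_t\}
$$

by a finite weighted sum $\widetilde\Pi_{y,t}f$ of values of $f$. Let $\phi_t$ be the probability density of the data. Put $K=(2\pi)^{-m/2}$ and $Z_t=\phi_t/K^t\in(0,1]$.

Pagès and Pham [2] obtained the points of the sum by off-line quantization. Feuer and Goodwin [1] proposed quantizing the posterior on-line. Their Theorem 3.2 has the form

$$
|\Pi_{y,t}f-\widetilde\Pi_{y,t}f|\le\frac{1}{\max(Z_t,\widetilde Z_t)}\Big(D_t\,\mathbb E\|\Delta^w\|_1+\sum_{k<t}C_k^t\,\mathbb E\|\Delta_k\|_1\Big), \tag{2}
$$

where $\widetilde Z_t$ is the computed value of $Z_t$ and $\Delta^w,\Delta_k$ are quantization errors. Work on the off-line schemes has improved the rate for smooth models [3] and the way the distortions accumulate [4], but retains the division by the likelihood. Since $Z_t$ is typically exponentially small in $t$, these bounds call for exponentially large grids. Time-uniform estimates are known for particle filters and other approximations (see e.g. [5–8]). They rest on mixing, drift or stability conditions, or on restrictions on the data.

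Here we replace $1/Z_t$ by its logarithm, assuming only Lipschitz continuity. Let $\Lambda\ge\max(t,\log(1/Z_t))$, and let $\kappa$ be the gain defined in (8) below. It is always finite, and it is bounded in $t$ for contractive or detectable systems. Our scheme reaches accuracy $\epsilon$ by evaluating the model at $N_w$ points per step and storing $N$ points between steps, where

$$
N_w=O\big((\kappa\sqrt t\,\Lambda/\epsilon)^d\big),\qquad N=O\big((\kappa^2(\Lambda+\lambda)\lambda)^{d/2}\big),\qquad\lambda=\log(t/\epsilon). \tag{3}
$$

The scheme differs from that of [1]. Section 2.1 shows that with distortion-optimal grids no such result is possible.

Section 4 gives lower bounds for time-varying models, when $\Lambda/t$ exceeds a constant, $4\le\kappa\le2^{2+t/2}$ and $\epsilon$ is small. No deterministic algorithm can improve the order of $N_w$. If also $e^{-\Lambda}\le\epsilon\le1/t$, the order of $N$ is optimal among stored laws from which an exact Bayes step is accurate.

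The bound on $N$ comes from a lemma on approximating Gaussian mixtures with small *relative* error. Moment matching is the standard tool for absolute or integrated error [9, 10], and Carathéodory reduction has been used in cubature and filtering [11, 12]. For fixed $\kappa$ and $\lambda$, an absolute error of $e^{-\Lambda}$ would cost about $\Lambda^d$ points, whereas (3) needs $\Lambda^{d/2}$.

## 2. Quantization in nonlinear filtering

It is convenient to write the filter as an integral over paths $x=(x_0,\dots,x_k)$. Let $r_k(x)$ be the vector with blocks

$$
x_0,\qquad x_j-F_j(x_{j-1}),\qquad y_j-G_j(x_j)\qquad(1\le j\le k).
$$

With $|\cdot|$ the Euclidean norm, put $\mathcal E_k=|r_k|^2$ and $\omega_k=(2\pi)^{-d(k+1)/2}e^{-\mathcal E_k/2}$. Then

$$
Z_k=\int\omega_k(x)\,dx,\qquad\Pi_{y,t}f=\frac1{Z_t}\int f(x_t)\,\omega_t(x)\,dx. \tag{4}
$$

We write $\gamma$ for the standard Gaussian density on $\mathbb R^d$ and $B(z,\rho)$ for a closed ball. We also set $g_k(z)=e^{-|y_k-G_k(z)|^2/2}$ and $g_0=1$.

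### 2.1. *Distortion based quantization*

In [1] the noise is quantized off-line on a grid $\Gamma_w$ of size $N_w$. A translate of $\Gamma_w$ is attached to each of $N$ propagated points. The resulting points are weighted by $g_k$ and clustered back to $N$ points.

Suppose that $\Gamma_w$ is $L^1$- or $L^2$-optimal for the Euclidean norm. By [13, Theorem 1.2(b)], such grids lie in a ball of radius $O(\sqrt{\log N_w})$ about the origin. Take $t=1$, $F_1=0$ and $G_1(x)=x$, so that the estimate is carried by $\Gamma_w$. The true posterior is $\mathcal N(y_1/2,I/2)$, and $Z_1=2^{-d/2}e^{-|y_1|^2/4}$.

If $Z_1=e^{-\Lambda}$ with $\Lambda$ large, the posterior is centred at distance about $\sqrt\Lambda$ from the origin. For $f=\min(1,\operatorname{dist}(\cdot,\Gamma_w))$ the error then exceeds $1/2$ unless $N_w\ge e^{c\Lambda}$, for some $c=c(d)>0$. So for these grids the exponential cost is real, and not only a feature of (2).

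### 2.2. *On-line relative quantization*

We make two changes. First, we use a single translate of the off-line grid, as in the moving grid filter of Bucy and Senne [14]. Second, we replace clustering by a reduction which preserves the next prior density up to a small relative error.

Off-line, choose $L\ge1$ and partition a cube $D=[-H,H]^d$ into $N_w$ boxes $A_s$ with centres $w_s$. Let $q(x)=w_s$ on $A_s$. Let $\ell\ge1$ bound the Lipschitz ratios of $F_k,G_k$, and put $\rho=3\ell dH$. Starting from $\widehat\nu_0=\delta_0$ and $c_0=0$, repeat the following for $k=0,1,\dots$

1. *Predict and update.* Form
$$
\widetilde\sigma_k=\sum_{s=1}^{N_w}g_k(c_k+w_s)\Big(\int_{c_k+A_s}\widehat\nu_k*\gamma\Big)\delta_{c_k+w_s}.
$$
Let $\widetilde Z_k$ be its mass, and output $\widetilde\Pi_{y,k}f=\widetilde Z_k^{-1}\int f\,d\widetilde\sigma_k$.

2. *Propagate.* Let $\nu_{k+1}$ be the image of $\widetilde\sigma_k$ under $F_{k+1}$. Let $c_{k+1}$ be a coordinatewise median of $\nu_{k+1}$.

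3. *Quantize.* Choose a positive measure $\widehat\nu_{k+1}$ on at most $N$ atoms of $\nu_{k+1}$, with the same mass, such that
$$
|\log\theta_{k+1}|\le e^{-L}\ \text{ on }B(c_{k+1},\rho),\qquad\theta_{k+1}=\frac{\widehat\nu_{k+1}*\gamma}{\nu_{k+1}*\gamma}. \tag{5}
$$

The weights in Step 1 need $N\times N_w$ Gaussian box probabilities. The atoms of $\nu_{k+1}$ lie within $2\ell dH$ of $c_{k+1}$, hence in the ball in (5). Both $Z_k$ and $\widetilde Z_k$ are nonincreasing in $k$.

Put $D_j=c_j+D$ and $q_j(z)=c_j+q(z-c_j)$. For $x\in D_0\times\dots\times D_k$, let $\widetilde r_k(x)$ have the blocks

$$
x_0,\qquad x_j-F_j(q_{j-1}(x_{j-1})),\qquad y_j-G_j(q_j(x_j))\qquad(1\le j\le k).
$$

Define

$$
\widetilde{\mathcal E}_k=|\widetilde r_k|^2,\qquad\widetilde\omega_k(x)=(2\pi)^{-d(k+1)/2}e^{-\widetilde{\mathcal E}_k(x)/2}\prod_{j=1}^k\theta_j(x_j).
$$

For other paths set $\widetilde{\mathcal E}_k=\infty$ and $\widetilde\omega_k=0$. Since $\widehat\nu_k*\gamma(z)=\theta_k(z)\int\gamma(z-F_k(z'))\,\widetilde\sigma_{k-1}(dz')$, induction gives

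$$
\int f\,d\widetilde\sigma_k=\int f(q_k(x_k))\,\widetilde\omega_k(x)\,dx. \tag{6}
$$

## 3. Error analysis

We keep the hypothesis of [1], allowing the model to vary with time.

**Assumption 1:** All $F_k$ and $G_k$ are Lipschitz with ratio at most $\ell$, where $\ell\ge1$. The function $f$ is bounded and Lipschitz, with bound $\|f\|_\infty$ and ratio $[f]_{Lip}$.

In this section $C$ denotes constants depending only on $d$ and $\ell$. We call a pair $(\Lambda,\kappa)$ with $\Lambda\ge t\ge1$ and $\kappa\ge1$ *admissible* for $\mathcal Y_t$ if

$$
Z_t\ge e^{-\Lambda} \tag{7}
$$

and if, for all $k\le t$ and all paths $x,x'$,

$$
|x_k-x_k'|^2\le\kappa^2\big(\Lambda+\mathcal E_k(x)+\mathcal E_k(x')\big). \tag{8}
$$

**Remark 1:** Every data sequence has an admissible pair. Let $[F]$ bound the Lipschitz ratios of the $F_k$. Iterating the state equation and applying the Cauchy–Schwarz inequality gives (8) with $\kappa^2=2\sum_{i=0}^t[F]^{2i}$.

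One can take $\kappa$ independent of $t$ and of the data if the system is *detectable* in the following sense. For some norm $|\cdot|_*$, some $\vartheta<1$ and some $b$,

$$
|F_{k+1}(z)-F_{k+1}(z')|_*\le\vartheta|z-z'|_*+b\big(1+|G_k(z)-G_k(z')|\big)\quad\text{for all }z,z'\text{ and }k\ge1.
$$

Indeed, each block of $r_k(x)-r_k(x')$ has norm at most $\sqrt{\mathcal E_k(x)}+\sqrt{\mathcal E_k(x')}$, and summing a geometric series gives (8). This covers contractions, detectable time-invariant linear systems, and their bounded perturbations.

The first lemma gives the number of points needed in Step 3. Its covering argument is a functional form of the packing bounds for Macbeath regions [15, 16], and uses Minty's change of variables [17]. We prove what is needed directly.

**Lemma 3.1:** *Let $L\ge1$, and let $\nu\ne0$ be a finitely supported positive measure on a ball $B\subset\mathbb R^d$ of radius $\rho$. There is a positive measure $\widehat\nu$ of the same mass, carried by at most $C(d)(\rho\sqrt L+L)^d$ atoms of $\nu$, such that*

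$$
\Big|\log\frac{\widehat\nu*\gamma(z)}{\nu*\gamma(z)}\Big|\le e^{-L}\qquad\text{for all }z\in B.
$$

**Proof:** Let $B=B(0,\rho)$ and define

$$
M(z)=\frac{\nu*\gamma(z)}{\gamma(z)}=\int e^{z\cdot u-|u|^2/2}\,\nu(du),\qquad\psi(z)=\log M(z)+\frac{|z|^2}2.
$$

Let $\psi^*$ be the convex conjugate of $\psi$. Put $u_z=\nabla\psi(z)$ and

$$
\Delta(z,u)=\psi(z)+\psi^*(u)-z\cdot u=\sup_v\,[v\cdot u-\psi(z+v)+\psi(z)].
$$

Since $\log M$ is convex and $\rho$-Lipschitz,

$$
\tfrac12(|u-z|-\rho)_+^2\le\Delta(z,u)\le\tfrac12|u-u_z|^2. \tag{9}
$$

Thus $U_z=\{u:\Delta(z,u)\le L\}$ is a compact convex set containing $B(u_z,\sqrt{2L})$. It defines a norm

$$
\|v\|_z=L^{-1}\max_{u,u'\in U_z}v\cdot(u-u')\ \ge\ |v|/\sqrt L.
$$

*Nearby norms are comparable.* Let $\|v\|_z\le1/2$. The function $\Delta(z,\cdot)$ is convex and vanishes at $u_z$, so

$$
|v\cdot(u-u_z)|\le\tfrac12\max(L,\Delta(z,u))\qquad\text{for all }u.
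$$

Consequently

$$
\beta:=\psi(z+v)-\psi(z)-v\cdot u_z=\sup_u\,[v\cdot(u-u_z)-\Delta(z,u)]\in[0,L/2]. \tag{10}
$$

The identity $\Delta(z+v,u)=\Delta(z,u)+\beta-v\cdot(u-u_z)$ now gives

$$
\Delta(z+v,\cdot)\le2L\ \text{ on }U_z,\qquad\Delta(z,\cdot)\le2L\ \text{ on }U_{z+v}. \tag{11}
$$

For every $z'$, convexity gives $\{\Delta(z',\cdot)\le2L\}\subset u_{z'}+2(U_{z'}-u_{z'})$. Hence $\|\cdot\|_z$ and $\|\cdot\|_{z+v}$ differ by a factor of at most 2.

*A covering of $B$.* Choose $z_1,z_2,\dots\in B$ successively, for as long as possible, so that $\|z_j-z_i\|_{z_i}>1/8$ for all $i<j$. The sets $E_j=\{z:\|z-z_j\|_{z_j}\le1/40\}$ are disjoint. Indeed, a common point of $E_i$ and $E_j$ would give $\|\cdot\|_{z_i}\le4\|\cdot\|_{z_j}$, and so $\|z_j-z_i\|_{z_i}\le5/40$.

By (11), the disjoint sets $E_j\times U_{z_j}$ lie in

$$
\mathcal T=\{(z,u):|z|\le\rho+\sqrt L,\ \Delta(z,u)\le2L\}.
$$

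Let $\mathbb B$ be the unit ball and $v_d$ its volume. By John's theorem, $e+A\mathbb B\subset U_{z_j}\subset e+dA\mathbb B$ for some point $e$ and invertible matrix $A$. Then $E_j\supset z_j+\frac L{80d}A^{-T}\mathbb B$, so

$$
\operatorname{vol}(E_j\times U_{z_j})\ge v_d^2\,\big(L/(80d)\big)^d.
$$

If $(z,u),(z',u')\in\mathcal T$ and $z+u=z'+u'$, then

$$
|z-z'|^2=\Delta(z,u)+\Delta(z',u')-\Delta(z,u')-\Delta(z',u)\le4L.
$$

Also $|z+u|\le3\rho+4\sqrt L$ on $\mathcal T$, by (9). Integrating in the coordinates $(z,z+u)$ gives

$$
\operatorname{vol}\mathcal T\le v_d^2\,(2\sqrt L)^d(3\rho+4\sqrt L)^d.
$$

The selection therefore stops after $J\le(160d)^d(3\rho/\sqrt L+4)^d$ points. Every $z\in B$ then satisfies $\|z-z_j\|_{z_j}\le1/8$ for some $j$.

*Interpolation.* In the norm $\|\cdot\|_{z_j}$, let $\mathcal V_j$ be a maximal $1/4$-separated subset of the ball of radius $1/2$. Comparing volumes gives $\#\mathcal V_j\le5^d$. Comparing support functions shows that the convex hull of $\mathcal V_j$ contains the ball of radius $1/4$.

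Let $n=\lceil5L\rceil$ and $\widehat M=(\widehat\nu*\gamma)/\gamma$. We require that $\widehat\nu$ have the mass of $\nu$ and that, for every $j$:

- $\widehat M=M$ on $z_j+\mathcal V_j$;
- $\widehat M$ and $M$ have the same partial derivatives of orders $0,\dots,n-1$ at $z_j$.

These conditions prescribe at most $1+J(5^d+n^d)\le C(d)(\rho\sqrt L+L)^d$ integrals. By Carathéodory's theorem for cones, they are met by a positive measure on at most that many atoms of $\nu$.

Fix $j$ and put

$$
\Phi(v)=e^{-v\cdot\nabla\log M(z_j)}\,M(z_j+v)/M(z_j).
$$

Define $\widehat\Phi$ by replacing $M(z_j+v)$ with $\widehat M(z_j+v)$. For $\|v\|_{z_j}\le1/2$, convexity of $\log M$ and (10) give $1\le\Phi(v)\le e^{L/2}$. The convex function $\widehat\Phi$ agrees with $\Phi$ on $\mathcal V_j$, so $\widehat\Phi(v)\le e^{L/2}$ for $\|v\|_{z_j}\le1/4$.

Both functions are Laplace transforms of positive measures. Their moduli at a complex point are therefore bounded by their values at its real part. For $\|v\|_{z_j}\le1/8$, the entire function $\zeta\mapsto(\widehat\Phi-\Phi)(\zeta v)$ is thus bounded by $2e^{L/2}$ on $|\zeta|\le2$. It vanishes to order at least $n$ at $0$, so the Schwarz lemma gives

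$$
|\widehat\Phi(v)-\Phi(v)|\le2^{1-n}e^{L/2}\le e^{-L}/2.
$$

Since $\Phi(v)\ge1$, we obtain $|\widehat M/M-1|\le e^{-L}/2$ on $B$, which proves the lemma. $\square$

The next lemma bounds the error for an arbitrary grid. It compares $\omega_t$ and $\widetilde\omega_t$ through their ratio, so the likelihood enters only in a tail estimate.

**Lemma 3.2:** *Let Assumption 1 and (8) hold, with $\Lambda\ge t\ge1$, $\kappa\ge1$ and $\max(Z_t,\widetilde Z_t)\ge e^{-\Lambda}$. Put*

$$
a=\kappa\sqrt\Lambda,\qquad h=\sup_{z\in D}\frac{|z-q(z)|}{1+|z|^2/a^2},\qquad\eta=h\sqrt{t\Lambda}+te^{-L}.
$$

*There is $C_0=C_0(d,\ell)$ such that, if $H\ge C_0\kappa\sqrt{\Lambda+L}$, then*

$$
|\Pi_{y,t}f-\widetilde\Pi_{y,t}f|\le C\big(\eta\|f\|_\infty+h[f]_{Lip}\big),\qquad|Z_t-\widetilde Z_t|\le C\eta\,(Z_t+\widetilde Z_t).
$$

**Proof:** Set

$$
s_0=8d+26,\quad C_1=3\ell\sqrt{ds_0},\quad C_2=1+(C_1+2)^2,\quad C_0^2=2\ell C_2s_0,
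$$

and let $\bar s=\min(1/\eta,H^2/a^2)/(2\ell C_2)$. We may assume that $\eta$ is below a small constant depending on $d,\ell$, since otherwise both claims are trivial. Then $\bar s\ge s_0$, and

$$
e^{-\bar s\Lambda/8}\le e^{-1/(16\ell C_2\eta)}+e^{-L}\le C\eta. \tag{12}
$$

*A tail estimate.* For $k\le t$ put $\bar Z_k=Z_k+\widetilde Z_k\ge e^{-\Lambda}$. Let $P_k$ be the probability law with density $(\omega_k+\widetilde\omega_k)/\bar Z_k$, and let

$$
S_k=1+\min(\mathcal E_k,\widetilde{\mathcal E}_k)/\Lambda.
$$

By (5), $\prod_j\theta_j\le e$ on the support of $\widetilde\omega_k$. Discarding the observation factors and integrating successively in $x_k,\dots,x_0$, we get

$$
\int e^{\min(\mathcal E_k,\widetilde{\mathcal E}_k)/4}(\omega_k+\widetilde\omega_k)\le(1+e)\,2^{d(k+1)/2}\le e^{(d+2)\Lambda}.
$$

Markov's inequality gives

$$
P_k(S_k>s)\le e^{(d+3)\Lambda-(s-1)\Lambda/4}\le e^{-s\Lambda/8}\qquad(s\ge s_0). \tag{13}
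$$

In particular $\int S_k^{3/2}\,dP_k\le C$.

We show by induction on $k\le t$ that the grid is well centred, in the sense that

$$
|F_k(x_{k-1})-c_k|\le C_1a\sqrt s\qquad\text{whenever }s\ge1\text{ and }\mathcal E_{k-1}(x)\le4s\Lambda. \tag{14}
$$

With the conventions $F_0=0$ and $\mathcal E_{-1}=0$, this holds for $k=0$. Suppose it holds for the indices $0,\dots,k$.

*Comparison of the densities.* Fix a path with $s=S_k(x)\le\bar s$ and put $\delta=C_2hs$. Then

$$
2\ell\sqrt t\,\delta\le2\ell C_2\eta s/\sqrt\Lambda\le1. \tag{15}
$$

We claim that $x_j\in D_j$ and $|x_j-q_j(x_j)|\le\delta$ for all $j\le k$. Suppose this is known for the indices below $j$, and consider the vector $\big(r_{j-1}(x),\,x_j-F_j(x_{j-1})\big)$.

If $\mathcal E_k(x)\le s\Lambda$, its norm is at most $\sqrt{s\Lambda}$. Otherwise $\widetilde{\mathcal E}_k(x)\le s\Lambda$, and the vector is within $\ell\sqrt{2j}\,\delta\le1$ of the corresponding part of $\widetilde r_k(x)$. In both cases its norm is at most $2\sqrt{s\Lambda}$. Hence (14) at index $j$ gives

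$$
|x_j-c_j|\le(C_1+2)\,a\sqrt s\le H.
$$

So $x_j\in D_j$ and $|x_j-q_j(x_j)|\le h\big(1+(C_1+2)^2s\big)\le\delta$, which proves the claim.

It follows that $|r_k-\widetilde r_k|\le2\ell\sqrt t\,\delta$ and $|r_k|+|\widetilde r_k|\le3\sqrt{s\Lambda}$. Using (5) and (15),

$$
|\log(\widetilde\omega_k/\omega_k)|\le3\ell C_2\,\eta\,S_k^{3/2}+\eta\qquad\text{on }\{S_k\le\bar s\}.
$$

On this set we apply $|A-A'|\le(A+A')|\log(A/A')|$. On its complement we apply (12) and (13). The result is

$$
\int|\omega_k-\widetilde\omega_k|\le C_3\,\eta\,\bar Z_k, \tag{16}
$$

where $C_3$ depends only on $d,\ell$. We may assume $C_3\eta\le1/3$, so that $Z_k$ and $\widetilde Z_k$ are both at least $\bar Z_k/3$.

*The next centre.* Let $k<t$. By (13), the paths $x^*$ with $S_k(x^*)\le s_0$ carry a fraction at least $1-3e^{-s_0/8}>1/2$ of the mass of $\widetilde\omega_k$. By the preceding step, they satisfy $\mathcal E_k(x^*)\le4s_0\Lambda$ and $\ell|x_k^*-q_k(x_k^*)|\le1$. If $s\ge1$ and $\mathcal E_k(x)\le4s\Lambda$, then (8) gives

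$$
|F_{k+1}(x_k)-F_{k+1}(q_k(x_k^*))|\le\ell a\sqrt{1+4s+4s_0}+1\le3\ell\sqrt{s_0}\,a\sqrt s.
$$

By (6), more than half the mass of $\nu_{k+1}$ lies within this distance of $F_{k+1}(x_k)$. Each coordinate of $c_{k+1}-F_{k+1}(x_k)$ therefore obeys the same bound. This proves (14) at $k+1$, and so (16) holds for all $k\le t$.

*Normalization.* By (16), $\int|\omega_t/Z_t-\widetilde\omega_t/\widetilde Z_t|\le6C_3\eta$. Moreover,

$$
\frac1{\widetilde Z_t}\int|f(x_t)-f(q_t(x_t))|\,\widetilde\omega_t\le3C_2h[f]_{Lip}\int S_t\,dP_t+6\|f\|_\infty P_t(S_t>\bar s).
$$

Together with (4), (6), (12) and (13), these bounds give the first claim. The second follows from (16). $\square$

We can now prove the main result.

**Theorem 3.3:** *Let Assumption 1 hold. There is a constant $C=C(d,\ell)$ with the following properties.*

*(a) Let $\Lambda\ge t\ge1$, $\kappa\ge1$, $0<\epsilon\le1/2$ and $\lambda=\log(t/\epsilon)$. The grid and $L$ can be chosen, depending only on these numbers and on $d,\ell$, so that*

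$$
N_w\le C\Big(\frac{\kappa\sqrt t\,\Lambda}{\epsilon}\Big)^d,\qquad N\le C\big(\kappa^2(\Lambda+\lambda)\lambda\big)^{d/2}, \tag{17}
$$

*and so that, for every data sequence for which $(\Lambda,\kappa)$ is admissible,*

$$
|\Pi_{y,t}f-\widetilde\Pi_{y,t}f|\le\epsilon\Big(\|f\|_\infty+\frac{[f]_{Lip}}{\sqrt{t\Lambda}}\Big),\qquad\Big|\frac{\widetilde Z_t}{Z_t}-1\Big|\le\epsilon. \tag{18}
$$

*(b) For every $n\ge1$ there is one grid with $N_w\le n$, depending only on $n$ and $d$, such that the scheme with $\widehat\nu_k=\nu_k$ satisfies*

$$
|\Pi_{y,t}f-\widetilde\Pi_{y,t}f|\le C\,\frac{\kappa\sqrt t\,\Lambda\,\log^2(2\kappa\Lambda)}{n^{1/d}}\big(\|f\|_\infty+[f]_{Lip}\big) \tag{19}
$$

*for all $t$, all data sequences and all admissible pairs.*

*Both parts remain true if (7) is replaced by $\widetilde Z_t\ge e^{-\Lambda}$.*

**Proof:** (a) Let $C'=C'(d,\ell)$ be large and put

$$
L=\log(C't/\epsilon),\quad a=\kappa\sqrt\Lambda,\quad J=\big\lceil C_0\sqrt{1+L/\Lambda}\,\big\rceil,\quad H=Ja,\quad p=\big\lceil C'\kappa\sqrt t\,\Lambda/\epsilon\big\rceil.
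$$

For $j=1,\dots,J$, divide $[(j-1)a,ja]$ and its mirror image into $\lceil p/j^2\rceil$ equal intervals each. Take the product partition of $D$. Since $J\le Cp$, we have $N_w\le(4p+2J)^d\le Cp^d$.

The box containing $z$ has sides at most $a(1+|z|/a)^2/p$, so $h\le2\sqrt d\,a/p$. Hence $\eta\le(2\sqrt d+1)\epsilon/C'$, and Lemma 3.2 gives (18) for large $C'$. Finally $\rho=3\ell dH\le C\kappa\sqrt{\Lambda+L}$ and $L\le C\lambda$, so Lemma 3.1 gives the bound on $N$.

(b) Let $p=\lfloor n^{1/d}/6\rfloor$. We may assume $p\ge3$, since otherwise (19) is trivial. For $j=1,\dots,p$, divide $[2^{j-1}-1,2^j-1]$ and its mirror image into $\lceil p/j^2\rceil$ equal intervals each. The product partition has $N_w\le(6p)^d\le n$ and $H=2^p-1\ge p^2/2$.

The box containing $z$ has sides at most $(1+|z|)\big(1+\log_2(1+|z|)\big)^2/p$. Thus $h\le Ca\log^2(2a)/p$, where $a=\kappa\sqrt\Lambda$. Take $L=\log p$. If $H\ge C_0\kappa\sqrt{\Lambda+L}$, Lemma 3.2 gives (19). Otherwise $p\le2C_0a$, and (19) follows from the trivial bound $2\|f\|_\infty$. $\square$

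**Remark 2:** In part (a), the stored measure $\widehat\nu_t$ also supports an *exact* Bayes step. That is, the probability law proportional to $g_t\cdot(\widehat\nu_t*\gamma)$ has error at most $C\epsilon\|f\|_\infty$. To see this, repeat the proof of Lemma 3.2 with $D_t$ replaced by $B(c_t,\rho)$ and $q_t$ by the identity. The mass of $\widehat\nu_t*\gamma$ outside this ball is at most $\operatorname{Prob}(|W_t|>H)\le e^{-\Lambda-L}$, which changes the normalized law by $O(e^{-L})$.

### 3.1. *Discussion*

To compare the theorem with (2), we estimate $Z_t$. The map $r_t$ is $3\ell$-Lipschitz, so $\mathcal E_t(x+\xi)/2\le\mathcal E_t(x)+9\ell^2|\xi|^2$. Integrating in $\xi$ gives

$$
\log(1/Z_t)\le\mathcal E_t(x)+Ct\qquad\text{for every path }x.
$$

Hence $\Lambda=O(t)$ whenever the data are produced by disturbances of total energy $O(t)$. This holds almost surely under (1). It also holds for biased, dependent or adversarial disturbances of bounded mean square. For such data and a detectable system, (17) becomes

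$$
N_w=O\big((t^{3/2}/\epsilon)^d\big),\qquad N=O\big((t\log(t/\epsilon))^{d/2}\big)\qquad(\epsilon\ge e^{-t}).
$$

In contrast, averaging over the $V_k$ in (1) gives $\mathbb E Z_t\le2^{-mt/2}$. By the Borel–Cantelli lemma, $1/Z_t\ge2^{mt/4}$ for all large $t$, almost surely.

Like (2), the new bound can be checked from computed quantities. Given $\kappa$, the test $\widetilde Z_t\ge e^{-\Lambda}$ certifies (18). If it fails, one may double $\Lambda$ and rerun the filter. By (18), the test succeeds once $e^{-\Lambda}\le Z_t/2$.

The theorem also confirms the advantage of on-line grids argued in [1]. Take $F_k(x)=2x$ and $G_k(x)=x$, a detectable system, so that the polynomial sizes above apply. For a data-independent grid $\Gamma$, let $f=\min(1,\operatorname{dist}(\cdot,\Gamma))$. Every estimate carried by $\Gamma$ is zero. But $X_t$ has density at most $2^{-td}$, so $\mathbb E\,\Pi_{y,t}f\ge1-C\,2^{-td}\,\#\Gamma$. Off-line grids must therefore be exponentially large.

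## 4. Worst case examples

Two examples show that the sizes (17) cannot in general be reduced. Here $c,C>0$ depend only on $d$, the models may vary with time, and

$$
t\ge1,\qquad\Lambda\ge Ct,\qquad4\le\kappa\le2^{2+t/2}. \tag{20}
$$

The first example uses the classical device of a perturbation which vanishes at all evaluation points (see [18]).

**Theorem 4.1:** *Assume (20). Consider any deterministic algorithm which knows the $F_k$, $f$ and the data, and which evaluates each $G_k$ at no more than $n\ge1$ adaptively chosen points. There are a model with $\ell=2$ and $m=1$, data for which $(\Lambda,\kappa)$ is admissible, and a function $f$ with $\|f\|_\infty,[f]_{Lip}\le1$, for which its error is at least*

$$
c\min\big(1,\ \kappa\sqrt t\,\Lambda\,n^{-1/d}\big).
$$

**Proof:** Put $b=\sqrt\Lambda/8$, $s=b/\sqrt t\ge1$, $j=\lfloor\log_2\kappa\rfloor-2\in[0,t/2]$ and $r=2^jb$. Then $\kappa\sqrt\Lambda/64\le r\le\kappa\sqrt\Lambda/32$.

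Let $\mathrm P$ be the projection onto $B(0,4r)$. Take $F_1=0$, $F_k(x)=\mathrm P(2x)$ for $2\le k\le j+1$, and $F_k=\mathrm P$ afterwards. Take

$$
y_1=2b,\quad G_1(x)=2b-\sqrt{4b^2-\min(|x|,b)^2},\qquad y_k=s,\quad G_k=0\quad(k\ge2).
$$

Every path satisfies $|x_k|\le4r+\sqrt{\mathcal E_k(x)}$. So (8) holds, whatever the observation functions are.

We have $|x|^2+(y_1-G_1(x))^2=4b^2+(|x|^2-b^2)_+$. Given the data, $X_1$ therefore has density proportional to $e^{-(|x|^2-b^2)_+/2}$, and $W_2,\dots,W_t$ are independent standard Gaussian vectors, independent of $X_1$. Probabilities below refer to this law. For large $b$,

$$
Z_t\ge(2\pi)^{-d/2}\operatorname{vol}B(0,b)\,e^{-5b^2/2}\ge e^{-\Lambda}.
$$

Let $f(x)$ be the first coordinate $x^{(1)}$, clipped to $[-1,1]$. By symmetry, $\Pi_{y,t}f=0$.

Without the projections the state would be $X_k'=2^{\min(k-1,j)}X_1+\zeta_k$. Here $\zeta$ is independent of $X_1$, $|\zeta_k|$ is a submartingale, and $\mathbb E|\zeta_t|^2\le d(4^j+t)$. For $k$ in $I=\{k:t/2<k\le t\}$, the density of $X_k'$ is at most $1/\operatorname{vol}B(0,r)$. For $0<\alpha\le1/200$ define

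$$
A^\pm=\big\{|X_1|\le2b,\ \pm X_1^{(1)}\ge2\alpha b,\ \max_{k\le t}|\zeta_k|\le\alpha r\big\}.
$$

By Doob's inequality, the complement of $A^+\cup A^-$ has probability at most

$$
\operatorname{Prob}(|X_1|>2b)+C\alpha+2dt/(\alpha b)^2.
$$

Choose $\alpha=\alpha(d)$ small and then the constant in (20) large. This gives $\operatorname{Prob}(A^+)=\operatorname{Prob}(A^-)\ge0.495$ and $\alpha r\ge1$. On $A^\pm$ the projections never act, and $\pm X_k^{(1)}\ge\alpha r$ for $k\in I$.

Run the algorithm on this model, and let $\Xi_k$ be the points at which it evaluates $G_k$. For $k\in I$, add to $G_k$ the 1-Lipschitz function

$$
\beta_k(x)=\min\big(\delta,\operatorname{dist}(x,\Xi_k),(x^{(1)})_+\big),\qquad\delta=\min\Big(\alpha rn^{-1/d},\frac1{2st}\Big).
$$

The new model has $\ell=2$, and the algorithm returns the same answer on it.

For $k\in I$, the original residual $y_k-G_k$ lies in $[s,2s]$, including when $t=1$. The perturbation therefore multiplies $\omega_t$ by $e^T$, where

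$$
\frac s2\sum_{k\in I}\beta_k(X_k)\le T\le2s\delta|I|\le1.
$$

In particular $Z_t$ does not decrease, so $(\Lambda,\kappa)$ remains admissible.

The density bound gives $\operatorname{Prob}(\operatorname{dist}(X_k',\Xi_k)<\delta)\le n(\delta/r)^d\le0.005$. Hence $\mathbb E\{T1_{A^+}\}\ge0.245\,s\delta|I|$. On $A^+$ we have $f(X_t)=1$, on $A^-$ we have $T=0$, and elsewhere $e^T-1\le4s\delta|I|$. The filter of the perturbed model is thus

$$
\frac{\mathbb E\{f(X_t)(e^T-1)\}}{\mathbb E\,e^T}\ge\frac{(0.245-0.04)\,s\delta|I|}{e}\ge\frac{s\delta t}{30}=\frac1{30}\min\Big(\alpha br\sqrt t\,n^{-1/d},\frac12\Big).
$$

On one of the two models the error is at least half of this. $\square$

The second example concerns the stored measure, which has to be chosen before the next measurement is seen. We localize the trigonometric moment argument of Ma, Wu and Yang [10].

**Theorem 4.2:** *Assume (20) and $0<\epsilon\le c$. There are a linear model with $\ell=2$ and $m=d$, data $y_1,\dots,y_{t-1}$, and a ball $\mathcal B$, such that $(\Lambda,\kappa)$ is admissible for every $y_t\in\mathcal B$ and the following holds.*

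*Let $\widehat\nu$ be a positive measure with $N$ atoms. Suppose that, for every $y_t\in\mathcal B$ and every bounded Lipschitz $f$, the law proportional to $g_t\cdot(\widehat\nu*\gamma)$ gives $\Pi_{y,t}f$ to within $\epsilon(\|f\|_\infty+[f]_{Lip})$. Then*

$$
N\ge c\big(\kappa^2\Lambda\log(1/\epsilon)\big)^{d/2}.
$$

**Proof:** Let $j=\lfloor\log_2\kappa\rfloor-1\in[1,t]$. Take $F_k=0$ for $k\le t-j$ and $F_k(x)=2x$ afterwards. Take $G_k=0$ and $y_k=0$ for $k<t$, and $G_t(x)=x$.

Then $X_t\sim\mathcal N(0,vI)$, where $v=\sum_{i=0}^j4^i$ satisfies $\max(5,\kappa^2/16)\le v\le\kappa^2/2$. The Cauchy–Schwarz inequality gives (8). For $y=y_t\in\mathcal B=B(0,\sqrt{v\Lambda})$,

$$
Z_t=(1+v)^{-d/2}e^{-|y|^2/(2+2v)}\ge e^{-\Lambda}.
$$

Fix $y\in\mathcal B$, put $\tau=v/(1+v)\ge5/6$, and move the origin to $\tau y$. The true posterior becomes $\mathcal N(0,\tau I)$. If $u_i$ are the atoms of $\widehat\nu$, the approximation becomes a mixture $\sum_ip_i\,\mathcal N(a_i,I/2)$ with $a_i=(u_i-(2\tau-1)y)/2$.

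Let $L=\log(1/\epsilon)\ge1$ and $R=\sqrt{(4+2d)L}$, so that $\operatorname{Prob}(|W_t|>R)\le\epsilon$. Testing with $\min(1,(|x|-R)_+)$ shows that the components with $|a_i|>3R$ have total weight at most $6\epsilon$.

Let $n_y$ be the number of remaining components, and let $\chi(\xi)=\sum_{|a_i|\le3R}p_ie^{\mathrm i\xi\cdot a_i}$. Testing with sines and cosines gives

$$
\big|\chi(\xi)-e^{-\beta|\xi|^2/2}\big|\le8\epsilon(1+|\xi|)e^{|\xi|^2/4},\qquad\beta=\tau-\tfrac12\in[\tfrac13,\tfrac12]. \tag{21}
$$

Let $p$ be the least positive integer with $p^d>n_y$, and index matrices by $\alpha,\alpha'\in\{1,\dots,p\}^d$. The matrix with entries $\chi((\alpha-\alpha')/\sqrt p)$ has rank at most $n_y$, so it is singular.

The corresponding Gaussian matrix has entries $\mathbb E\,e^{\mathrm i(\alpha-\alpha')\cdot\Theta}$, where $\Theta\sim\mathcal N(0,\beta I/p)$. By Parseval's identity, its least eigenvalue is at least $(2\pi)^d$ times the minimum density of $\Theta$ on $[-\pi,\pi]^d$. This is at least $e^{-15dp}$. Hence (21) implies

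$$
e^{-15dp}\le8\epsilon\,p^d\big(1+\sqrt{dp}\big)e^{dp/4}.
$$

So $p\ge cL$, and $n_y\ge(p-1)^d\ge cL^d$ for small $\epsilon$.

Thus every ball $B((2\tau-1)y,6R)$ with $y\in\mathcal B$ contains at least $cL^d$ atoms of $\widehat\nu$. The centres cover $B(0,\kappa\sqrt\Lambda/6)$, so we can choose at least $c(\kappa^2\Lambda/L)^{d/2}$ such balls which are disjoint. Adding up their atoms proves the theorem. $\square$

By Remark 2, the measure stored by our scheme has the property in Theorem 4.2, with $C\epsilon$ in place of $\epsilon$. For $e^{-\Lambda}\le\epsilon\le\min(c,1/t)$, the upper and lower bounds on $N$ therefore agree up to a constant factor.

## 5. Conclusion

For Lipschitz systems with nondegenerate additive Gaussian noise, a modified on-line quantization scheme has an error bound in which the inverse likelihood of (2) is replaced by its logarithm. For detectable systems and disturbances of bounded mean square, the guaranteed grid sizes become polynomial in time rather than exponential. Over the ranges given in Section 4, both sizes have optimal order in the class of time-varying models.

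The sizes remain exponential in the dimension, as Theorem 4.1 shows the number of evaluations must be for deterministic methods in this class. We have not optimized the arithmetic cost of the reduction step, and we do not claim that the dependence on $t$ is optimal for time-invariant models.
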